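\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assump}{Assumption}
\newenvironment{pro}{\noindent\textit{Proof:}}{\hfill$\Box$\medskip}

\DeclareMathOperator*{\Minimize}{Minimize}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Block Coordinate Descent with optimal dependence on the number
of blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Block Coordinate Descent method improves one block of variables at a
time, respecting the constraints of that block. For $p$ blocks with
general nonconvex feasible sets, Birgin and Mart\'{\i}nez bounded the
work needed to reach $(\delta,\eps)$-criticality by a quantity of
order at least $p^3\eps^{-2}$. The best bounds available for other
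selection rules are linear in $p$. In this paper we keep their block
iteration and their notion of criticality, and we select the blocks by
means of random group tests on functional values. The resulting method
always returns a $(\delta,\eps)$-critical point. Its expected number
of iterations, functional evaluations, and block gradient evaluations
is $O(p+\sqrt{p\log p}\,L\Delta\eps^{-2})$, where $L$ is the Lipschitz
constant of the gradient and $\Delta$ is the initial gap. For small
$\delta$ we prove that the factor $\sqrt{p\log p}$ is optimal,
logarithm included, and that the optimal factor for deterministic
methods is $p$.
\end{abstract}

\section{Introduction} \label{introduction}

Block Coordinate Descent (BCD) methods are intended for problems whose
variables split into many blocks; see~\cite{wright}. The way in which
their cost grows with the number $p$ of blocks is therefore a basic
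question.

Birgin and Mart\'{\i}nez~\cite{bm} analyzed a BCD method in which each
block has an arbitrary compact feasible set, described only locally by
smooth constraints. A point is $(\delta,\eps)$-critical if every block
satisfies the KKT conditions with tolerance $\eps$ for optimality and
$\delta$ for feasibility and complementarity. Their main
result~\cite[Theorems 4.1 and 4.2]{bm} assumes that every block is
chosen at least once every $m$ iterations, so that $m\ge p$. It states
that such a point is found within
\begin{equation} \label{old}
p\,m^2\,\frac{c_4^2\,\Delta}{\alpha\,\eps^2}
\end{equation}
iterations, each with a bounded number of functional evaluations. Here
$\Delta$ is the initial gap, $\alpha$ is the sufficient descent
parameter, and $c_4$ depends on the algorithmic parameters and on a
block Lipschitz constant $\gamma$.

The exponent of $\eps$ in~(\ref{old}) cannot be lowered for functions
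with Lipschitz gradient~\cite{cdhs}. Under constraints, and with exact
complementarity, deterministic first-order methods cannot lower it
even for quadratics~\cite{hmt}. The dependence on $p$, instead, has
been improved for simpler constraints. Let $L$ be the Lipschitz
constant of the gradient. For convex block sets, the analysis of
cyclic descent in~\cite{cswd} gives $O(p^2L\Delta\eps^{-2})$ block
gradient evaluations. Uniformly random selection needs
$O(p\gamma\Delta\eps^{-2})$ to make the projected gradient
small~\cite{pn}. Greedy selection and the ordinary projected gradient
method evaluate $p$ block gradients at each iteration. These results
control the Euclidean norm of the whole residual, but we know of no
general bound with a coefficient of $\eps^{-2}$ that is sublinear in
$p$, even for the blockwise test of~\cite{bm}. Linear growth looks
natural, since at each stage a single unknown block may be the only
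one that allows progress.

We show that linear growth can be avoided. The factor $p\,m^2$
in~(\ref{old}) is replaced by a multiple of $\sqrt{p\log p}$, with $L$
in the role of $\gamma$ and an additive term $O(p)$
(Theorem~\ref{teo1}). For suitable parameters the expected total work
is
\begin{equation} \label{new}
O\left(p+\sqrt{p\log p}\;\frac{L\Delta}{\eps^2}\right).
\end{equation}
The feasible sets are as general as in~\cite{bm}, the value $\delta=0$
is allowed, and the dimensions of the blocks play no role. No sparsity
or higher smoothness is assumed. We also prove that, for small
$\delta$, no randomized method improves on~(\ref{new}), and that
deterministic methods need order $pL\Delta\eps^{-2}$ evaluations
(Theorem~\ref{teo2}). The method has three requirements that are
absent from~\cite{bm}: random numbers, an upper bound on $L$, and
functional values at points that may be infeasible.

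Several tools come from other areas. The group test is a block version
of CountSketch~\cite{ccf}. The use of such sketches on dyadic time
intervals, to follow a slowly changing vector in the maximum norm,
comes from fast interior point methods~\cite{blss}. The balance
between cheap updates and periodic recomputation resembles the one in
variance reduction~\cite{spider}. Sparse recovery from functional
values has been used in derivative-free optimization under the
assumption that gradients are sparse or compressible~\cite{zoro}. Our
lower bound uses the rotated chains of~\cite{cdhs} and a smooth
indicator of progress like that of~\cite{acdfsw}. Its logarithm has
the same origin as the one in adaptive support recovery~\cite{castro}.

Section~\ref{problem} states the problem and Section~\ref{method}
describes the method. The upper bound is proved in
Section~\ref{convergence} and the lower bounds in
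Section~\ref{lower}. Section~\ref{conclusions} discusses limitations
and open questions.\\

\noindent
\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm,
$\nabla_i f$ for the part of $\nabla f$ that corresponds to block $i$,
$e_j$ for the $j$th canonical vector, and $\mathbf{1}$ for a vector of
ones. Constants hidden in $O(\cdot)$ are absolute.

\section{The problem} \label{problem}

Let $p\ge2$ and write $x=(\bx_1,\dots,\bx_p)\in\R^n$ with
$\bx_i\in\R^{n_i}$. We consider
\begin{equation} \label{theproblem}
\Minimize f(x) \mbox{ subject to }
x\in\Omega:=\Omega_1\times\dots\times\Omega_p.
\end{equation}
The sets are described as in~\cite{bm}.

\begin{assump} \label{a0}
Each $\Omega_i$ is compact and is covered by finitely many open sets
$A_{i,j}$. Each of these carries finitely many smooth functions
$g_{i,j,\ell}$ such that
\[
\Omega_i\cap A_{i,j}=\{\bx_i\in A_{i,j}\;|\;g_{i,j,\ell}(\bx_i)\le0
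\mbox{ for all }\ell\}.
\]
\end{assump}

Fix this description, and let $\delta\ge0$ and $\eps>0$. We call
$\nu_i\in\R^{n_i}$ a \textit{certificate} at $\bx_i$ if there are an
index $j$ with $\bx_i\in A_{i,j}$ and multipliers $\mu_\ell\ge0$ such
that $\nu_i=\sum_\ell\mu_\ell\nabla g_{i,j,\ell}(\bx_i)$ and
\[
g_{i,j,\ell}(\bx_i)\le\delta,\qquad
\min\{\mu_\ell,-g_{i,j,\ell}(\bx_i)\}\le\delta
\qquad\mbox{for all }\ell.
\]
Following~\cite{bm}, a point $x$ is \textit{$(\delta,\eps)$-critical}
if there are certificates $\nu_i$ at $\bx_i$ for which
\begin{equation} \label{critical}
r_i(x):=\|\nabla_i f(x)+\nu_i\|\le\eps,\qquad i=1,\dots,p.
\end{equation}
Given an initial point $x^0\in\Omega$, we denote by $\Delta$ an upper
bound on $f(x^0)-\min_\Omega f$.

\begin{assump} \label{a1}
The function $f:\R^n\to\R$ is differentiable and
$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\R^n$.
\end{assump}

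\section{Block Coordinate Descent method} \label{method}

The method has three parts. The first is the iteration of~\cite{bm},
in its Alternative~1 and with feasible trial points. It moves one
block and stores a certificate for it. An \textit{iteration} will
always mean one execution of this algorithm, and $r_i$ will always be
computed with the latest certificate of block $i$.\\

\noindent
\textbf{Algorithm \ref{method}.1.} The parameters are
$\alpha,\theta,\sigma_{\min}>0$ and $c_B\ge0$. The input is a point
$x\in\Omega$ and a block $i$.
\begin{description}
\item[Step 1.] Set $\sigma\leftarrow0$ and choose a symmetric matrix
$B$ with $\|B\|\le c_B$.

\item[Step 2.] Find $s$ with $\bx_i+s\in\Omega_i$, and a certificate
$\nu$ at $\bx_i+s$, such that
\begin{equation} \label{model}
\nabla_i f(x)^Ts+\tfrac12s^TBs+\tfrac{\sigma}{2}\|s\|^2\le0,\qquad
\|\nabla_i f(x)+Bs+\sigma s+\nu\|\le\theta\|s\|.
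\end{equation}

\item[Step 3.] Let $x^+$ be $x$ with $\bx_i$ replaced by $\bx_i+s$. If
$f(x^+)\le f(x)-\alpha\|s\|^2$, set $x\leftarrow x^+$ and
$\nu_i\leftarrow\nu$, and return. Otherwise, set
$\sigma\leftarrow\max\{\sigma_{\min},2\sigma\}$ and repeat Step~2.
\end{description}

The second part is a test that uses functional values only. Given two
points, it looks for the blocks whose gradients at these points differ
by more than $\tau$.\\

\noindent
\textbf{Algorithm \ref{method}.2.} The input is $y,z\in\R^n$,
$\tau>0$, and $q\ge1$. Define $M=\lceil512q\rceil$,
$R=\lceil256\ln p\rceil$, and $t=\tau/(8Ln)$. Execute Steps~1 and~2
independently $R$ times, and return the blocks that receive at least
$R/8$ votes.
\begin{description}
\item[Step 1.] Assign each block, independently and uniformly, to one
of $M$ groups. Draw $\xi$ uniformly from $\{-1,1\}^n$.

\item[Step 2.] For each group, let $d\in\R^n$ agree with $\xi$ on the
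blocks of the group and vanish elsewhere, and compute
\[
Y=\frac{f(y+td)-f(y)-f(z+td)+f(z)}{t}.
\]
If $|Y|\ge3\tau/8$, give one vote to every block of the group.
\end{description}

The main algorithm keeps a list $W$ of blocks whose certificates may
be outdated, and it iterates only on these. It places checkpoints
$z^0,z^1,\dots$ along its path, at distance at most $h$ from each
other. At every $2^j$th checkpoint it tests which block gradients have
changed over the last $2^j$ checkpoints. At every $K$th checkpoint all
blocks return to the list. Define
\begin{equation} \label{constants}
\sigma_{\max}=\max\{\sigma_{\min},2(L+c_B+2\alpha)\},\qquad
c=c_B+\sigma_{\max}+\theta+2L,\qquad h=\frac{\eps}{4c}.
\end{equation}
Let $K=2^J$ be the largest power of two that does not exceed
$\sqrt{p/\ln p}$, and let
\[
\tau_j=\frac{\eps}{24}\,2^{(j-J)/4},\qquad
q_j=\left(\frac{2^j\eps}{4\tau_j}\right)^2=36\cdot4^j\,2^{(J-j)/2},
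\qquad 0\le j<J.
\]
Summing geometric series gives
\begin{equation} \label{sums}
\sum_{j<J}\tau_j\le\frac{\eps}{4},\qquad
\sum_{j<J}\frac{q_j}{2^j}\le87K.
\end{equation}

\noindent
\textbf{Algorithm \ref{method}.3.} Initialize $x\leftarrow x^0$.
\begin{description}
\item[Step 1.] Set $W\leftarrow\{1,\dots,p\}$, $k\leftarrow0$, and
$z^0\leftarrow x$.

\item[Step 2.] While $W\neq\emptyset$ and $\|x-z^k\|\le h$, remove any
block $i$ from $W$, set $x^-\leftarrow x$, and apply
Algorithm~\ref{method}.1 to $x$ and $i$.

\item[Step 3.] If $\|x-z^k\|>h$, go to Step~4. Otherwise, evaluate the
$p$ block gradients at $x$. Stop if~(\ref{critical}) holds, and go to
Step~1 if it does not.

\item[Step 4.] Put the block of the last iteration back into $W$ and
set $u=\lceil\|x-x^-\|/h\rceil$. For $l=0,\dots,u$, do the following.
\begin{itemize}
\item Set $k\leftarrow k+1$ and $z^k\leftarrow x^-+(l/u)(x-x^-)$.
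\item If $K$ divides $k$, set $W\leftarrow\{1,\dots,p\}$. Otherwise,
for each $j\ge0$ such that $2^j$ divides $k$, add to $W$ the output of
Algorithm~\ref{method}.2 with input $(z^k,z^{k-2^j},\tau_j,q_j)$.
\end{itemize}
Then go to Step~2.
\end{description}

\noindent
\textbf{Remark.} The iterates are feasible, they change in one block
at a time, and their functional values do not increase. The stopping
test uses exact gradients. Thus randomness affects the cost of the
method but not the validity of its output.

\section{Convergence and complexity} \label{convergence}

As in the theorems of~\cite{bm}, the block subproblems must be
solvable.

\begin{assump} \label{a2}
Step~2 of Algorithm~\ref{method}.1 can always be carried out.
\end{assump}

This holds, even with $\delta=0$, if every global minimizer of a
smooth function on $\Omega_i$ satisfies the KKT conditions in some
$A_{i,j}$, as assumed in~\cite[Section~5]{bm}. It then suffices to
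minimize the model in~(\ref{model}) over $\Omega_i$. Step~2 needs no
information on $f$ other than $\nabla_i f(x)$.

The first lemma collects the properties of the block iteration. Its
estimates for a single iteration are those of~\cite{bm}.

\begin{lem} \label{lem1}
Under Assumptions~\ref{a0}--\ref{a2}, an iteration uses one block
gradient and at most
\[
n_f:=3+\max\left\{0,\left\lceil\log_2
\frac{L+c_B+2\alpha}{\sigma_{\min}}\right\rceil\right\}
\]
functional values. If $x'$ is obtained from $x$ by iterations on
distinct blocks, then
\begin{equation} \label{sweep}
f(x')\le f(x)-\alpha\|x'-x\|^2\qquad\mbox{and}\qquad
r_i(x')\le c\|x'-x\|
\end{equation}
for each of these blocks $i$.
\end{lem}

\begin{pro}
By Assumption~\ref{a1} and the first inequality in~(\ref{model}),
$f(x^+)\le f(x)+\frac12(L+c_B-\sigma)\|s\|^2$. So the trial point is
accepted whenever $\sigma\ge L+c_B+2\alpha$. This gives the bound
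$n_f$ and shows that $\sigma\le\sigma_{\max}$. By the second
inequality in~(\ref{model}),
\[
r_i(x^+)\le(c_B+\sigma_{\max}+\theta+L)\|s\|=(c-L)\|s\|.
\]
Steps on distinct blocks are orthogonal, so their squared lengths add
up to $\|x'-x\|^2$. This proves the first part of~(\ref{sweep}). It
also shows that $\|s\|$ and $\|x'-x^+\|$ are at most $\|x'-x\|$.
Hence $r_i(x')\le r_i(x^+)+L\|x'-x^+\|\le c\|x'-x\|$.
\end{pro}

For the plain cyclic order, (\ref{sweep}) shows that each cycle either
ends at a $(\delta,\eps)$-critical point or decreases $f$ by more than
$\alpha\eps^2/c^2$. This standard argument gives the deterministic
bound
\begin{equation} \label{cyclic}
p\left(1+\frac{c^2\Delta}{\alpha\eps^2}\right)
\end{equation}
on the number of iterations. To go below it we need the test. We say
that a call to Algorithm~\ref{method}.2 \textit{fails} if its output
omits a block $i$ with $\|\nabla_i f(y)-\nabla_i f(z)\|>\tau$.

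\begin{lem} \label{lem2}
Suppose that Assumption~\ref{a1} holds and that
$\|\nabla f(y)-\nabla f(z)\|^2\le q\tau^2$. Then
Algorithm~\ref{method}.2 uses $O(q\log p)$ functional values, fails
with probability at most $1/p$, and returns at most $512q+1$ blocks in
expectation.
\end{lem}

\begin{pro}
The number of functional values is at most $2+2MR$. Let
$v=\nabla f(y)-\nabla f(z)$, with blocks $v_i$. By
Assumption~\ref{a1}, $|Y-v^Td|\le Lt\|d\|^2\le\tau/8$. Fix a block $i$
and one repetition, and let $X=v^Td$ for the group that contains
$i$. Given the groups, $X$ is a sum with independent random signs. Its
variance $V$ is the sum of $\|v_{i'}\|^2$ over the group, and its
fourth moment is at most $3V^2$.

Suppose that $\|v_i\|>\tau$. By the Paley--Zygmund inequality,
$X^2\ge V/4$ with probability at least $3/16$. In that case
$|X|\ge\tau/2$ and block $i$ receives a vote.

Suppose instead that $\|v_i\|^2\le\tau^2/512$. Then the expectation of
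$X^2$ is at most $\|v_i\|^2+\|v\|^2/M\le\tau^2/256$. A vote requires
$|X|\ge\tau/4$, which has probability at most $1/16$.

By Hoeffding's inequality, a block of the first kind is omitted, and a
block of the second kind is returned, with probability at most
$\exp(-2R/16^2)\le p^{-2}$. Since at most $512q$ blocks are not of the
second kind, the lemma follows by summing over the blocks.
\end{pro}

The next lemma shows that it is safe to skip the blocks outside $W$.

\begin{lem} \label{lem3}
Suppose that Assumptions~\ref{a0}--\ref{a2} hold. If Step~3 of
Algorithm~\ref{method}.3 checks~(\ref{critical}) and no test has
failed since the last execution of Step~1, then the algorithm stops.
\end{lem}

\begin{pro}
At that moment $W=\emptyset$ and $\|x-z^k\|\le h$. Every execution of
Step~2 starts at the latest checkpoint and acts on distinct
blocks. Fix a block $i$. If it was treated in the current execution,
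then $r_i(x)\le ch\le\eps$ by~(\ref{sweep}).

Otherwise, its last iteration belongs to an earlier execution of
Step~2, later than the last Step~1, and $i$ has not entered $W$ since
then. In particular, $i$ was not the final block of that
execution. Let $z^a$ be the first checkpoint created after that
execution. It is the corresponding point $x^-$, which is within $h$ of
the point where the execution started. By~(\ref{sweep}),
$r_i(z^a)\le ch$.

Since $i$ has stayed out of $W$, no multiple of $K$ lies in
$(a,k]$. Split $[a,k]$ into maximal dyadic intervals $[b-2^j,b]$,
where $2^j$ divides $b$. Each length occurs at most twice. For each of
these intervals $j<J$, and a test with threshold $\tau_j$ was applied
to $z^b$ and $z^{b-2^j}$. That test neither failed nor returned $i$,
so $\|\nabla_i f(z^b)-\nabla_i f(z^{b-2^j})\|\le\tau_j$.
By~(\ref{constants}) and~(\ref{sums}),
\[
r_i(x)\le r_i(z^a)+2\sum_{j<J}\tau_j+L\|x-z^k\|
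\le\frac\eps4+\frac\eps2+\frac\eps4=\eps.
\]
\end{pro}

We can now prove the main theorem. Sufficient descent limits the
number of checkpoints. On average, a checkpoint costs $O(K\log p)$ for
the tests and $p/K$ for the periodic renewal of the list, and our
choice of $K$ balances these two quantities.

\begin{teo} \label{teo1}
Under Assumptions~\ref{a0}--\ref{a2}, Algorithm~\ref{method}.3 always
stops, and it does so at a feasible $(\delta,\eps)$-critical
point. The expected numbers of iterations and of block gradient
evaluations are
\begin{equation} \label{main}
O\left(p+\sqrt{p\log p}\;\frac{c^2\Delta}{\alpha\,\eps^2}\right),
\end{equation}
and the expected number of functional evaluations is at most $n_f$
times such a bound. In particular, if
$\alpha=\theta=\sigma_{\min}=L$ and $c_B\le L$, all three are bounded
as in~(\ref{new}).
\end{teo}

\begin{pro}
Consider an execution of Step~2 that leads to Step~4, and let $D>h$ be
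its total displacement. It decreases $f$ by at least $\alpha D^2$, and
Step~4 then creates $u+1\le2+D/h\le3D^2/h^2$ checkpoints. Since $f$
never increases, the number of checkpoints created at Step~4 during
the whole run is at most
\[
N:=\frac{3\Delta}{\alpha h^2}=\frac{48c^2\Delta}{\alpha\eps^2}.
\]
Hence there are at most $N/2^j$ tests with index $j$, at most $2N$
tests in all, and at most $N/K$ renewals of $W$ at Step~4. These
bounds hold for every outcome of the random choices. By
Lemma~\ref{lem3}, the number $F$ of returns to Step~1 is at most the
number of failed tests. So the algorithm stops, and the test at Step~3
guarantees that its output is $(\delta,\eps)$-critical.

Consecutive checkpoints are within $h$ of each other. Thus
\[
\|\nabla f(z^k)-\nabla f(z^{k-2^j})\|\le2^jLh\le2^j\eps/4
=\sqrt{q_j}\,\tau_j.
\]
Each test uses new random numbers, so Lemma~\ref{lem2} applies to it
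conditionally on the past. In particular, the expectation of $F$ is at
most $2N/p$.

Every iteration removes one block from $W$. Blocks enter $W$ at
Step~1, at the beginning of Step~4, at renewals, and as outputs of
tests. By~(\ref{sums}), the expected number of iterations is therefore
at most
\[
p\left(1+\frac{2N}{p}\right)+N+\frac{pN}{K}
+\sum_{j<J}\frac{N}{2^j}(512q_j+1)
=O\left(p+N\left(\frac pK+K\right)\right).
\]
Step~3 adds $p(1+F)$ block gradients, which is at most $p+2N$ in
expectation. The tests use
$\sum_{j<J}(N/2^j)\,O(q_j\log p)=O(NK\log p)$ functional values. Since
$p/K+K\log p=O(\sqrt{p\log p})$, Lemma~\ref{lem1} completes the proof
of~(\ref{main}). For the particular parameters, $c\le12L$ and
$n_f\le5$.
\end{pro}

Let us compare~(\ref{main}) with~(\ref{old}) for the same
parameters. The constant $\gamma$ of~\cite{bm} bounds the variation of
one block gradient when one block moves, and
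$c_4=c_B+2(\gamma+c_B+2\alpha)+\theta+\gamma$. Suppose that this bound
holds on $\R^n$ and that $\sigma_{\min}\le2(\gamma+c_B+2\alpha)$. Then
Assumption~\ref{a1} holds with some $L\le p\gamma$, and
$c\le2pc_4$. So, up to an absolute constant, the coefficient of
$\eps^{-2}$ is always reduced by a factor of at least
$\sqrt{p/\log p}$. The factor is at least $p^{5/2}/\sqrt{\log p}$ when
$L=O(\gamma)$.\\

\noindent
\textbf{Remark.} For convex sets and the projected gradient measure,
$L$ can be replaced by the Lipschitz constant $L_1$ of $\nabla f$
along single blocks, which satisfies
$L_1\le\min\{L,\sqrt p\,\gamma\}$. Let $s$ be the projected gradient
step on block $i$ with steplength $1/L_1$, and redefine
$r_i(x)=L_1\|s\|$ and $h=\eps/(4L_1)$. Let an iteration take the step
$s$ if $\|s\|>h$ and leave $x$ unchanged otherwise. Consecutive
checkpoints now differ in at most one block, and $r_i$ is a
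$1$-Lipschitz function of $\nabla_i f$. Thus the proofs of
Lemma~\ref{lem3} and Theorem~\ref{teo1} apply with $c=L_1$ and
$\alpha=L_1/2$, and give $O(p+\sqrt{p\log p}\,L_1\Delta\eps^{-2})$.

\section{Lower bounds} \label{lower}

In this section a \textit{method} is any procedure that knows $\Omega$
and its description and learns about $f$ through queries. A query
consists of an arbitrary point $x\in\R^n$ and a block $i$, and the
answer is the pair $(f(x),\nabla_i f(x))$. All other computations are
free, and the output counts as a last query.

\begin{teo} \label{teo2}
There are absolute constants $p_0,C_0,c_1>0$ with the following
property. Let $p\ge p_0$, $L\Delta\ge C_0\sqrt p\,\eps^2$, and
$0\le\delta\le\eps/\sqrt{pL}$. Then there is a set $\Omega\ni0$, the
product of a ball and $p-1$ intervals, with a description that
satisfies Assumptions~\ref{a0} and~\ref{a2}, for which the following
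statements hold. In both, $f$ satisfies Assumption~\ref{a1} and
$f(0)-\min_\Omega f\le\Delta$.
\begin{description}
\item[(a)] For every deterministic method there is an $f$ such that
none of the first $c_1\,pL\Delta\eps^{-2}$ query points is
$(\delta,\eps)$-critical.
\item[(b)] For every randomized method there is an $f$ such that, with
probability at least $3/4$, none of the first
$c_1\sqrt{p\ln p}\,L\Delta\eps^{-2}$ query points is
$(\delta,\eps)$-critical.
\end{description}
\end{teo}

Part (a) matches~(\ref{cyclic}) and part (b) matches~(\ref{new}). In
the examples, the first block must travel along $T$ hidden directions,
one after the other. A new direction is revealed only when the other
blocks are placed near a hidden vertex of a cube. The gradient points
to this vertex, but it contains noise, so locating the vertex takes
order $p$ queries. Changing the noise from one stage to the next takes
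a distance proportional to its norm, and this determines the decrease
of $f$ per stage.

\subsection{The family of examples}

Below, $C$ denotes absolute constants and $\eta\in(0,1/4]$ is a small
absolute constant. The constants $C$ do not depend on $\eta$. Let
$d=p-1$, $\kappa\ge1$, and $\lambda=\kappa/\eta$. We call a pair
$(b,\zeta)\in\{0,1\}^d\times\R^d$ \textit{admissible} if
\[
\|\zeta+2b\|_\infty\le1/2,\qquad\|\zeta\|\le\kappa,\qquad
\|b\|_1\le\kappa.
\]
Fix a nonincreasing $C^\infty$ function $\chi:\R\to[0,1]$ that equals
$1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define
$\psi=2(1-\chi)$ and
\[
\Phi(s)=\int_{-\infty}^s\chi(u^2)\,du,\qquad
\Lambda(s)=\int_0^s\bigl(1-\chi(u^2)\bigr)\,
\chi\Bigl(\frac{u}{2\lambda}\Bigr)\,du.
\]
Both functions are nondecreasing, $0\le\Phi\le3$, and
$\Lambda\le4\lambda$. Moreover,
\begin{equation} \label{slopes}
\Lambda=0\mbox{ on }[-1,1],\qquad
\Lambda'=1\mbox{ on }[\lambda,2\lambda],\qquad
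\Lambda'+\Phi'=1\mbox{ on }(-\infty,2\lambda].
\end{equation}
For $w\in\R^T$ and $t=0,\dots,T-1$, let
\[
a_t=\sum_{s=t+1}^T\psi(w_s/\lambda)^2,\qquad\omega_t=\chi(a_t),\qquad
\phi_t(w)=\omega_t-\omega_{t-1},
\]
where $\omega_{-1}=0$. The weights $\phi_t$ are nonnegative and their
sum is at most $1$. Given admissible pairs $(b_t,\zeta_t)$,
$t=0,\dots,T-1$, define for $z\in\R^d$
\begin{align*}
F_t(w,z)&=\chi(\|z\|^2/\lambda^2)\,\zeta_t^Tz
-\chi(16\|z-b_t\|^2)\,\Phi(w_{t+1}),\\
H(w,z)&=\sum_{t=0}^{T-1}\phi_t(w)F_t(w,z)-\sum_{t=1}^T\Lambda(w_t).
\end{align*}
Finally, given $U\in\R^{D\times T}$ with orthonormal columns
$u_1,\dots,u_T$, let
\begin{equation} \label{hard}
f(y,z)=\mathbf{1}^Tz+\chi\bigl(\|y\|^2/(2R^2)\bigr)\,H(U^Ty,z).
\end{equation}
The first block is $y\in\R^D$, with the constraint
$\|y\|^2/R^2-1\le0$. The other blocks are the scalars $z_j$, with the
constraints $-z_j\le0$ and $z_j-1\le0$. Each block has a single
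covering set, namely its whole space. These constraints are convex and
satisfy Slater's condition, so Assumption~\ref{a2} holds. The radius
$R$ is taken sufficiently large in terms of $T$, $\lambda$, and $\eta$
only.

\begin{lem} \label{lem4}
The gradient of~(\ref{hard}) is Lipschitz on the whole space with an
absolute constant $L_0\ge1$, and $f(0)-\min_\Omega f\le9\lambda T$.
\end{lem}

\begin{pro}
Let dots denote derivatives along a direction $v$ with
$\|v\|\le1$. We have
\[
\dot\omega_t=\chi'(a_t)\dot a_t,\qquad
\ddot\omega_t=\chi''(a_t)\dot a_t^2+\chi'(a_t)\ddot a_t.
\]
Since $a_t$ is nonincreasing in $t$, the sequences $\chi'(a_t)$ and
$\chi''(a_t)$ have supremum norm and total variation at most $C$. They
vanish outside the final segment $\{t\,|\,a_t<2\}$. For $t$ in this
segment, the Cauchy--Schwarz inequality gives
$\sum_{s>t}\psi(w_s/\lambda)|v_s|\le\sqrt2$. So, on this segment, the
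supremum norm and total variation of $\dot a_t$ are at most
$C/\lambda$. Those of $\ddot a_t$ are at most
$C\sum_sv_s^2/\lambda^2\le C/\lambda^2$. Consequently,
\begin{equation} \label{weights}
\sum_t|\dot\phi_t|\le C/\lambda,\qquad
\sum_t|\ddot\phi_t|\le C/\lambda^2.
\end{equation}
Since $\|\zeta_t\|\le\lambda$, we have $|F_t|\le C\lambda^2$,
$\|\nabla F_t\|\le C\lambda$, and $\|\nabla^2F_t\|\le C$. Also,
$|\Lambda''|\le C$. The product rule and~(\ref{weights}) give
$\|\nabla^2H\|\le C$. Furthermore, $\|\nabla H\|$ and $|H(0,z)|$ are
bounded by a number $G\ge1$ that depends only on $T$ and $\lambda$. So
the cutoff in~(\ref{hard}) adds at most $CG/R$ to the norm of the
Hessian, and it suffices to take $R\ge G$.

Let $\bar b=\sum_t\phi_tb_t$, so that $\|\bar b\|_1\le\kappa$. On
$\Omega$,
\[
f\ge\sum_jz_j\bigl(\tfrac12-2\bar b_j\bigr)-3-4\lambda T
\ge-2\kappa-3-4\lambda T\ge-9\lambda T.
\]
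Since $f(0)\le0$, the proof is complete.
\end{pro}

The next lemma says that critical points occur only at the end of the
chain.

\begin{lem} \label{lem5}
If $\eta$ is small enough, every $(\eta/\sqrt d,\eta)$-critical point
of~(\ref{hard}) satisfies $\|y\|^2<2R^2$ and $u_T^Ty>\lambda$.
\end{lem}

\begin{pro}
Write $\bar\delta=\eta/\sqrt d$ and $w=U^Ty$. Approximate feasibility
gives $\|y\|^2<2R^2$ and $-\bar\delta\le z_j\le1+\bar\delta$. In
particular, the cutoff in~(\ref{hard}) equals $1$ near the point. A
partial derivative of absolute value greater than $2\eta$ requires a
multiplier greater than $\bar\delta$. Hence
\begin{equation} \label{kktz}
\frac{\partial f}{\partial z_j}>2\eta\;\Rightarrow\;
|z_j|\le\bar\delta,\qquad
\frac{\partial f}{\partial z_j}<-2\eta\;\Rightarrow\;
|z_j-1|\le\bar\delta.
\end{equation}
For the first block, $\|U\nabla_wH+\varrho y\|\le\eta$, where
$\varrho=2\mu/R^2$ and $\mu\ge0$ is the multiplier. Either $\mu\le1$
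or $\|y\|\ge R/2$. In both cases $\varrho\le2(G+1)/R$, so
$2\lambda\varrho\le\eta$ for large $R$. Taking the inner product with
$u_s$, we obtain
\begin{equation} \label{kktw}
w_s\le2\lambda\;\Rightarrow\;
\frac{\partial H}{\partial w_s}\ge-2\eta.
\end{equation}

We first show that $z$ is nearly sparse. There are numbers
$\beta_t\in[0,C]$ such that
\begin{equation} \label{partial}
\frac{\partial f}{\partial z_j}=1+\sum_t\phi_t\left[
\chi\Bigl(\frac{\|z\|^2}{\lambda^2}\Bigr)\zeta_{t,j}
+\chi'\Bigl(\frac{\|z\|^2}{\lambda^2}\Bigr)
\frac{2z_j\,\zeta_t^Tz}{\lambda^2}
+\beta_t(z_j-b_{t,j})\right].
\end{equation}
The middle term in the brackets has absolute value at most
$C\kappa/\lambda=C\eta$. Hence
$\partial f/\partial z_j\ge\frac12-C\eta-C\bar b_j$. Since
$\|\bar b\|_1\le\kappa$, it follows from~(\ref{kktz}) that
$|z_j|\le\bar\delta$ for all but $C\kappa$ indices. Therefore
$\|z\|^2\le C\kappa\le\lambda^2$. Using
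$\|\zeta_t\|_\infty\le5/2$ on the exceptional indices and
$\|\zeta_t\|\le\kappa$ on the others, we also get
$|\zeta_t^Tz|\le C\kappa$. So $|F_t|\le C\kappa$ for all $t$, and
(\ref{weights}) gives
\begin{equation} \label{push}
\frac{\partial H}{\partial w_s}\le C\eta-\Lambda'(w_s)
-\phi_{s-1}\,\chi(16\|z-b_{s-1}\|^2)\,\Phi'(w_s).
\end{equation}

By~(\ref{slopes}), (\ref{kktw}), and~(\ref{push}), no $w_s$ lies in
$[\lambda,2\lambda]$. Suppose that $w_T\le\lambda$. Let $t<T$ be the
last index with $w_t>2\lambda$, or $t=0$ if there is none. Then
$\phi_t=1$, and~(\ref{partial}) reduces to
$1+\zeta_{t,j}+\beta_t(z_j-b_{t,j})$. This is at least
$\frac12-C\eta$ if $b_{t,j}=0$, and at most $-\frac12+C\eta$ if
$b_{t,j}=1$. By~(\ref{kktz}), $\|z-b_t\|\le\eta\le1/4$. Now
(\ref{slopes}) and~(\ref{push}) give
$\partial H/\partial w_{t+1}\le C\eta-1$, which
contradicts~(\ref{kktw}).
\end{pro}

\subsection{Locating a hidden vertex}

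The following lemma is the source of the logarithm. Noise of size
$1/\sqrt{\log d}$ is too small to change the signs of the gradient,
but it prevents the exact identification of the vertex with few
measurements.

\begin{lem} \label{lem6}
There is an absolute constant $c_0\in(0,1)$ such that the following
holds for large $d$. Let $b\in\{0,1\}^d$ have independent entries with
mean $d^{-2/3}$, let $\xi$ be an independent standard Gaussian vector,
and let
\[
\zeta=-2b+\rho\,\xi,\qquad\rho=\frac{1}{4\sqrt{\ln d}}.
\]
A deterministic procedure observes at most $c_0d$ adaptively chosen
linear functionals of $\zeta$ and then lists at most $d$ vectors. Then
its list contains $b$ with probability at most $1/20$.
\end{lem}

\begin{pro}
We may assume that exactly $\lfloor c_0d\rfloor$ functionals are used
and that they are given by orthonormal vectors $v_k$. Let
$P=\sum_kv_kv_k^T$. Given $b$, the numbers $v_k^T\xi$ are independent
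standard Gaussians, by rotational invariance and induction on
$k$. Thus $\|P\xi\|^2$ has expectation at most $c_0d$, and the
posterior probability $\Pi(b')$ of a vector $b'\in\{0,1\}^d$ is
proportional to its prior probability times
$\exp(-\|P(\zeta+2b')\|^2/(2\rho^2))$.

By Markov's inequality, with probability at least $39/40$ we have
$\|P\xi\|^2\le80c_0d$ and $\|b\|_1\le d/4$. The trace of $P$ is at
most $c_0d$. So, on this event, at least $d/4$ indices $j$ satisfy
\[
b_j=0,\qquad(P\xi)_j^2\le320c_0,\qquad\|Pe_j\|^2\le4c_0.
\]
Let $e$ be the indicator vector of any six of them. If $c_0$ is small
enough,
\[
\frac2\rho\,e^TP\xi+\frac{2}{\rho^2}\|Pe\|^2
\le C\sqrt{c_0\ln d}+Cc_0\ln d\le\tfrac12\ln d.
\]
The prior probability of $b+e$ is at least $d^{-4}$ times that of
$b$. Hence $\Pi(b+e)\ge d^{-9/2}\,\Pi(b)$. Summing over $e$, we
obtain, for large $d$,
\[
\Pi(b)\le d^{9/2}\binom{\lceil d/4\rceil}{6}^{-1}\le\frac{1}{40d}.
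\]
On the other hand, whatever the observations, the listed vectors with
$\Pi\le1/(40d)$ have total posterior probability at most $1/40$. So
the list contains $b$ with probability at most $1/40+1/40$.
\end{pro}

\subsection{Proof of Theorem~\ref{teo2}}

For $0\le t<T$, let $f_t$ be obtained from~(\ref{hard}) by replacing
$w_{t+1},\dots,w_T$ with zero in the weights and in the terms
$\Lambda(w_s)$. This function involves only the pairs with indices
$0,\dots,t$ and the columns $u_1,\dots,u_{t+1}$. The definitions give
two properties of a query at $(y,z)$.
\begin{description}
\item[(P1)] If $\|y\|>2R$, or if $|u_s^Ty|<1$ for all $s>t$, then $f$
and $f_t$ give the same answer.
\item[(P2)] If $\|z-b_t\|\ge1/2$, the second term of $F_t$ vanishes
near the query point. The answer of $f_t$ then involves neither $b_t$
nor $u_{t+1}$. It involves $\zeta_t$ through at most two linear
functionals: $\zeta_t^Tz$ and, if the queried block is $z_j$, the
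entry $\zeta_{t,j}$.
\end{description}
Note also that each $z$ is at distance less than $1/2$ from at most
one point of $\{0,1\}^d$. We first work with the tolerances of
Lemma~\ref{lem5}, and we rescale at the end.

\medskip\noindent
\textit{Deterministic methods.} Take $\kappa=2$,
$Q=\lfloor d/34\rfloor$, and $D=T+QT$. Divide the first $QT$ queries
into stages $t=0,\dots,T-1$ of $Q$ queries each. During stage $t$,
answer as in~(P2), giving the value zero to all functionals of
$\zeta_t$.

At the end of the stage, let $P$ be the orthogonal projector onto the
span of the vectors that define these functionals. Its trace is at
most $2Q$, so at most $32Q$ indices $j$ have $\|Pe_j\|>1/4$. At most
$Q$ vectors $e_j$ are at distance less than $1/2$ from a point $z$
queried in this stage. Choose an index $j$ of neither kind, and set
\[
b_t=e_j,\qquad\zeta_t=-2(I-P)e_j.
\]
This pair is admissible and agrees with the answers. Choose $u_{t+1}$
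orthogonal to $u_1,\dots,u_t$ and to all vectors $y$ queried so far.

By~(P1) and~(P2), all answers are those of the final function $f$. All
$QT$ query points have $u_T^Ty=0$, so none is critical, by
Lemma~\ref{lem5}.

\medskip\noindent
\textit{Randomized methods.} Take $\kappa=\sqrt{d/\ln d}$,
$Q=\lfloor c_0d/2\rfloor$, and $N=\lfloor QT/2\rfloor$. For the pair
of Lemma~\ref{lem6}, the events
\[
\rho\|\xi\|_\infty\le1/2,\qquad\|\xi\|\le2\sqrt d,\qquad
\|b\|_1\le\kappa
\]
have probability tending to one as $d$ grows. They imply
$\|\zeta\|\le2\sqrt\kappa+\kappa/2\le\kappa$ for large $d$. So the
pair is admissible with probability at least $1/2$. Draw the $T$ pairs
independently from this law conditioned on admissibility. For the
conditioned law, Lemma~\ref{lem6} holds with $1/10$ in place of
$1/20$. Draw $U$ uniformly and independently of the pairs. By
averaging, it suffices to bound the success probability of a
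deterministic method on this random function.

Consider an auxiliary run that starts at stage $0$. A query made at
stage $t$ is answered with $f_t$. If $\|z-b_t\|<1/2$, the run passes
to stage $t+1$ after the answer. The run ends when it reaches stage
$T$ or has made $N$ queries.

Call a stage \textit{short} if it is entered and then left after at
most $Q$ queries. Fix $U$ and the pairs with indices less than
$t$. They determine the run until it enters stage $t$. By~(P2), the
next $Q$ queries, up to the first one that ends the stage, can be
generated from $2Q$ linear functionals of $\zeta_t$. List the binary
vectors at distance less than $1/2$ from these queries. If the stage
is short, this list contains $b_t$. So each stage is short with
probability at most $1/10$. To reach stage $T$ within $N$ queries, at
least $T/2$ stages must be short. By Markov's inequality, this has
probability at most $1/5$.

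Next, fix $k\le N$ and $s\le T$. By~(P2), the event that the $k$th
query is made at a stage less than $s$ is determined by the pairs and
by $u_1,\dots,u_{s-1}$. On this event, the query is determined by them
too. Given these data, $u_s$ is uniform on the unit sphere of a
subspace of dimension greater than $D-T$. So, if $\|y\|\le2R$,
Chebyshev's inequality bounds the probability of $|u_s^Ty|\ge1$ by
$4R^2/(D-T)$. Choose $D\ge T+80NTR^2$. Then, with probability at least
$19/20$, every query of the auxiliary run satisfies the hypothesis
of~(P1) for its stage.

Thus, with probability at least $1-1/5-1/20=3/4$, the auxiliary run
makes $N$ queries at stages less than $T$ and coincides with the true
run, and each of these queries has $\|y\|>2R$ or $|u_T^Ty|<1$. By
Lemma~\ref{lem5}, none of them is critical.

\medskip\noindent
\textit{Scaling.} Let
\[
S^2=\frac{L_0\eps^2}{L\eta^2},\qquad\beta=\frac{L\eta}{L_0\eps},\qquad
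T=\left\lfloor\frac{\Delta}{9\lambda S^2}\right\rfloor.
\]
Replace $f(x)$ with $S^2f(\beta x)$ and each constraint $g(\bx_i)$
with $Sg(\beta\bx_i)$. By Lemma~\ref{lem4}, the new function has an
$L$-Lipschitz gradient and initial gap at most $\Delta$. Multipliers
and constraint values are multiplied by $S$, and residuals by
$S^2\beta=\eps/\eta$. Since $\delta\le\eps/\sqrt{pL}\le
S\eta/\sqrt d$, a $(\delta,\eps)$-critical point of the new problem
corresponds to an $(\eta/\sqrt d,\eta)$-critical point of the old one.

In both cases $\kappa\le\sqrt p$. So $T\ge1$ if $C_0$ is large enough,
and then $T$ is at least an absolute multiple of
$L\Delta/(\kappa\eps^2)$. The numbers of queries obtained above are
therefore at least an absolute multiple of
$(p/\kappa)L\Delta\eps^{-2}$. The values $\kappa=2$ and
$\kappa=\sqrt{d/\ln d}$ give (a) and (b). \hfill$\Box$

\section{Conclusions} \label{conclusions}

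In the range of parameters of Theorem~\ref{teo2}, finding a
$(\delta,\eps)$-critical point of~(\ref{theproblem}) takes
$\Theta(\sqrt{p\log p}\,L\Delta\eps^{-2})$ evaluations with
randomization and $\Theta(pL\Delta\eps^{-2})$ without it. Both orders
are attained with the block iteration of Birgin and Mart\'{\i}nez, and
the difference lies entirely in the selection of blocks.

These are results on evaluation complexity. As in~\cite{bm}, every
functional value has unit cost. Our tests perturb many blocks at once,
so they lose their advantage if the cost of a value is proportional to
the number of blocks that changed. They also need accurate functional
values, and their constants are large. We have not tested the method
numerically.

Three questions remain open. The first is whether the knowledge of $L$
can be dispensed with at no cost in the order of the bound. The second
is whether the lower bounds persist when all blocks have small
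dimension, since our examples have one large block. The third is the
optimal dependence on $p$ when $\delta$ is much larger than
$\eps/\sqrt{pL}$.

\begin{thebibliography}{99}

\bibitem{acdfsw} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster,
N. Srebro, and B. Woodworth, Lower bounds for non-convex stochastic
optimization, \textit{Mathematical Programming} 199, 2023.

\bibitem{bm} E. G. Birgin and J. M. Mart\'{\i}nez, Block Coordinate
Descent for smooth nonconvex constrained minimization,
arXiv:2111.13103, 2021.

\bibitem{blss} J. van den Brand, Y. T. Lee, A. Sidford, and Z. Song,
Solving tall dense linear programs in nearly linear time,
\textit{Proceedings of STOC}, 2020.

\bibitem{zoro} H. Cai, D. McKenzie, W. Yin, and Z. Zhang, Zeroth-order
regularized optimization (ZORO): approximately sparse gradients and
adaptive sampling, \textit{SIAM Journal on Optimization} 32, 2022.

\bibitem{cswd} X. Cai, C. Song, S. J. Wright, and J. Diakonikolas,
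Cyclic block coordinate descent with variance reduction for composite
nonconvex optimization, arXiv:2212.05088, 2022.

\bibitem{cdhs} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford,
Lower bounds for finding stationary points I, \textit{Mathematical
Programming} 184, 2020.

\bibitem{castro} R. M. Castro, Adaptive sensing performance lower
bounds for sparse signal detection and support estimation,
\textit{Bernoulli} 20, 2014.

\bibitem{ccf} M. Charikar, K. Chen, and M. Farach-Colton, Finding
frequent items in data streams, \textit{Theoretical Computer Science}
312, 2004.

\bibitem{spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang, SPIDER:
near-optimal non-convex optimization via stochastic path-integrated
differential estimator, \textit{Advances in Neural Information
Processing Systems} 31, 2018.

\bibitem{hmt} H. Hamaguchi, N. Marumo, and A. Takeda, The
$\Omega(\eps^{-2})$ complexity barrier for nonconvex constrained
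optimization despite higher-order smoothness, arXiv:2612.32206, 2026.

\bibitem{pn} A. Patrascu and I. Necoara, Efficient random coordinate
descent algorithms for large-scale structured nonconvex optimization,
\textit{Journal of Global Optimization} 61, 2015.

\bibitem{wright} S. J. Wright, Coordinate descent algorithms,
\textit{Mathematical Programming} 151, 2015.

\end{thebibliography}

\end{document}
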